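\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{defin}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemm}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\poly}{\mathrm{poly}}

\title{Polynomial-Time Recovery of Non-identifiable Latent Feature Models with Non-redundant Features and Gaussian Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A latent feature model (LFM) factorizes data as $X=ZW$, with $K$ binary features and weights $W\in\R^{K\times D}$.
Hierarchies, exclusions and bias terms make the model non-identifiable, often with exponentially many equivalent solutions.
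We show that the true solution can still be recovered in polynomial time.
The weights are drawn from the usual Gaussian prior, with $D\ge\alpha K$ for a fixed $\alpha>1$.
The only assumption on the features is non-redundancy: in some unknown order, no feature can be predicted from the preceding ones with error below $\eta$.
Then $O(K^2/\eta)$ noiseless observations suffice for exact recovery.
Under Gaussian noise, polynomial time and sample size suffice if the order has a bounded number of layers.
For noiseless data with such features and any weights for which $WW^\T$ has condition number at most $\kappa$, the method optimizes a natural cost over all equivalent solutions in time $K^{O(\kappa)}$ times a polynomial.
This exponent is optimal under the randomized exponential time hypothesis, and one redundant feature makes the factorization problem NP-hard for every fixed $\kappa>1$.
\end{abstract}

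\section{Introduction}
\label{sec:intro}

Latent feature models (LFMs) \cite{Griffiths2005} explain each observation as a sum of hidden features, each of which is present or absent.
The features are usually the object of interest, so an estimate has to do more than fit the data.

Suzuki, Takahashi, Petladwala and Kohmoto \cite{Suzuki2018} pointed out how easily fitting fails to determine them.
If one feature excludes another, implies another, or is always present, then several factorizations fit equally well.
They found such dependencies in all the multi-label datasets that they surveyed.
Their remedy starts from the output of another estimator and hops through equivalent solutions toward one that the prior on the weights prefers.
It improves estimates in experiments, but it leaves two questions open.
Can the prior single out the true features when they are dependent?
If so, can they be found efficiently?

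Existing guarantees do not answer these questions.
The algorithms of Slawski et al.\ \cite{Slawski2013} and Jaffe et al.\ \cite{Jaffe2018} allow general dependence, but their recovery guarantees assume a unique factorization, and their running times are exponential in the number of features.
The exact recovery result of Yen et al.\ \cite{Yen2017} also assumes identifiability.
The closest polynomial-time result is that of Kueng and Tropp \cite{Kueng2019}.
It requires Schur independence, which a single exclusion, implication or bias term destroys.
Other polynomial-time methods use special structure: independent features \cite{Frieze1996}, exactly one feature per observation \cite{Hsu2013}, or, in the recent work of Gu et al.\ \cite{Gu2026}, observations in which each feature occurs alone.
A feature that implies another never occurs alone.

This paper answers both questions when the features are \emph{non-redundant}, meaning that they can be ordered so that none is determined by its predecessors.
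The order is unknown, and the dependence is otherwise arbitrary.
Unlike the methods above, we need well-conditioned weights.
The Gaussian prior supplies them when the data dimension exceeds the number of features by a constant factor.

Our contributions are the following.
First, we show that minimizing the norm of the weights can select wrong features even in unlimited dimension, and we give a cost that selects the true ones under our assumptions (Theorems~\ref{theo:frobenius}--\ref{theo:triangular}).
Secondly, and mainly, we minimize that cost over all equivalent solutions of noiseless data, in polynomial time for bounded condition number (Theorem~\ref{theo:exact} and Corollary~\ref{coro:main}).
Thirdly, we extend recovery to Gaussian noise when the dependence has bounded depth (Theorem~\ref{theo:noisy}).
Finally, we prove lower bounds showing that the conditions on conditioning, redundancy and depth cannot be dropped (Theorem~\ref{theo:limits}).
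The results are theoretical, and the polynomials have large degree.

\section{Latent Feature Models}
\label{sec:model}

The data matrix $X\in\R^{N\times D}$ is
\begin{equation}
  \label{eq:model}
  X=ZW+\sigma G,\qquad Z\in\{0,1\}^{N\times K},\quad W\in\R^{K\times D},
\end{equation}
where $\mathrm{rank}(W)=K$ and $G$ has i.i.d.\ standard normal entries, independent of $Z$ and $W$.
We write the $n$-th rows of $X$ and $Z$ as column vectors $x^{(n)}$ and $z^{(n)}$.
Vectors in $\{0,1\}^K$ are called \emph{patterns}.
Under the \emph{Gaussian prior}, the entries of $W$ are i.i.d.\ $\mathcal N(0,\sigma_W^2)$, with $\sigma_W$ known.

We call $W$ \emph{$\kappa$-conditioned} if
\[
  I\preceq WW^\T\preceq\kappa I.
\]
The lower bound fixes the unit of measurement, and the algorithms are given $\kappa$.
The pseudoinverse of $W$ is $W^+$, and $\|\cdot\|$ is the Euclidean or operator norm.

For rational noiseless data, running time counts bit operations and $|X|$ is the input length.
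For real data, we take real arithmetic and eigendecomposition as primitives.
The semidefinite programs have rational data in both cases.

\section{Analyses of Equivalent Solutions}
\label{sec:analyses}

\subsection{Costs on an Equivalence Class}

A pair $(Z',W')\in\{0,1\}^{N\times K}\times\R^{K\times D}$ is an \emph{equivalent solution} if $Z'W'=ZW$.
When $\mathrm{rank}(Z)=K$, these are the pairs $(ZU,U^{-1}W)$ with $U$ invertible and $ZU$ binary \cite{Suzuki2018}.
For the Gaussian prior on $W$ and the uniform prior on $Z$, the method of \cite{Suzuki2018} ranks them by $\|W'\|_F$.
The global minimum of this cost can be far from the truth.

\begin{theo}
  \label{theo:frobenius}
  Fix $K=2^j-1\ge7$, and let the set of rows of $Z$ be $\{e_1,\dots,e_K\}$.
  Draw $W$ from the Gaussian prior.
  With probability tending to one as $D\to\infty$, every equivalent solution minimizing $\|W'\|_F$ has at most three rows of $W$ among the rows of $W'$.
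\end{theo}

We rank solutions by the norm of the pseudoinverse instead.
Put
\[
  c(u)=\|W^+u\|^2=u^\T(WW^\T)^{-1}u .
\]
If $U$ has columns $u^1,\dots,u^K$, then $\|(U^{-1}W)^+\|_F^2=\sum_k c(u^k)$.
For noiseless data of rank $K$ we have $c(u)=\|X^+Zu\|^2$.
Thus $c(u)$ is the squared length of the shortest vector $v$ that reads the column $Zu=Xv$ off the data, and it can be computed from $X$ and that column.
The same quadratic form is used, with a known channel matrix, in integer-forcing receivers \cite{Zhan2014}.

\subsection{Conditions on the Weights}

\begin{defin}[Gap]
  $W$ has gap $\Delta\in(0,1]$ if $c(u)\ge(1+\Delta)\max_k c(e_k)$ for every $u\in\ZZ^K$ with $\|u\|^2\ge2$.
\end{defin}

\begin{theo}
  \label{theo:gap}
  {\rm(a)} A $\kappa$-conditioned matrix with $\kappa<2$ has gap $2/\kappa-1$.

  {\rm(b)} Fix $\alpha>1$ and put $a=1-\alpha^{-1/2}$.
  If $D\ge\alpha K$ and $W$ follows the Gaussian prior, then $2W/(a\sigma_W\sqrt D)$ is $(16/a^2)$-conditioned and has gap $1/2$, with probability at least $1-Ce^{-D/C}$.
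  The constant $C$ depends only on $\alpha$.
\end{theo}

\subsection{Conditions on the Features}

A \emph{layering of depth $h\le K$} is a map $\ell:\{1,\dots,K\}\to\{1,\dots,h\}$; layers may be empty.
Let
\[
  P(k)=\{j\ne k:\ \ell(j)\le\ell(k)\}.
\]
An ordering of the features is a layering of depth $K$, and $P(k)$ is then the set of predecessors of $k$.
The algorithms are never given the layering.

\begin{defin}[Non-redundancy]
  A distribution $\mu$ on patterns is $\eta$-non-redundant at depth $h$ if, for some layering of depth $h$,
  \[
    \Pr_{z\sim\mu}\big[z_k\ne\varphi(z_{P(k)})\big]\ge\eta
  \]
  for every $k$ and every Boolean function $\varphi$ with $\varphi(0)=0$.
  If no depth is mentioned, $h=K$.
\end{defin}

For example, take any Bayesian network in which feature $k$ is present with a probability $\pi_k$ that depends on its parents.
It is $\eta$-non-redundant with $\eta=\min_k\E\min(\pi_k,1-\pi_k)$, at a depth equal to the number of nodes on its longest directed path.
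The number of parents is unrestricted.
The probability $\pi_k$ may equal $0$ or $1$ on many parent configurations, so exclusions and implications are allowed.
A bias feature can be added to the network in a new first layer; this is the reason for requiring $\varphi(0)=0$.

Such models can be highly non-identifiable.
With $K/2$ independent pairs, each uniform on $\{00,10,11\}$, we can take $\eta=1/3$ and $h=1$.
Each pair has three binary representations \cite[Theorem~4]{Suzuki2018}, so every sample of rank $K$ has at least $3^{K/2}$ equivalent solutions up to permutation.

The deterministic version of the condition uses patterns that need not have been observed.
Define
\[
  \cl(Z)=\big\{z\in\{0,1\}^K:\ zz^\T\in\mathrm{span}\{z^{(n)}z^{(n)\T}:n\le N\}\big\}.
\]

\begin{defin}[Triangularity]
  A set $\mathcal G$ of patterns is triangular for a layering if, for every $k$, there are $a^k,b^k\in\mathcal G\cup\{0\}$ that agree on $P(k)$ and have $a^k_k=0$, $b^k_k=1$.
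  A matrix $Z$ is triangular if $\cl(Z)$ is triangular for some layering.
\end{defin}

Let $T$ be the matrix with rows $(b^k-a^k)^\T$. Then
\begin{equation}
  \label{eq:T}
  T\in\{0,\pm1\}^{K\times K},\qquad T_{kk}=1,\qquad T_{kj}=0\ \text{ for } j\in P(k).
\end{equation}

\begin{theo}
  \label{theo:triangular}
  {\rm(a)} If $Z$ is triangular, then $\mathrm{rank}(Z)=K$, and every $u$ with $Zu$ binary is an integer vector.
  If $W$ also has a gap, then $(Z,W)$ is the unique minimizer of $\|W'^+\|_F$ among equivalent solutions, up to permutation.

  {\rm(b)} If the rows of $Z$ are i.i.d.\ from an $\eta$-non-redundant distribution and
  $N\ge\eta^{-1}\max\{K(K+1),\,8\ln(1/\rho)\}$,
  then $Z$ is triangular with probability at least $1-\rho$.
\end{theo}

Triangularity is weaker than three conditions on $Z$ in earlier work.
Schur independence \cite{Kueng2019} makes $\cl(Z)$ the whole cube.
The rows $e_k$ assumed in \cite{Gu2026} give $a^k=0$ and $b^k=e_k$.
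If the features first appear in distinct rows \cite[Theorem~5a]{Suzuki2018}, those rows serve as $b^k$ with $a^k=0$, in reverse order of appearance.

\section{Searching through Equivalent Solutions}
\label{sec:method}

Theorem~\ref{theo:triangular} reduces recovery to finding short integer vectors $u$.
The difficulty is that the coordinates $u$ are hidden.
After projecting the data to $K$ dimensions, we can work only with $v=A^{-1}u$, where $A$ is the unknown projected weight matrix.
We use the sum-of-squares relaxation \cite{Lasserre2001,Parrilo2000}, which is invariant under linear changes of variables.
It can therefore be solved in $v$ and analyzed in $u$.

\subsection{Listing Binary Columns}

As in \cite{Suzuki2018}, we measure departure from binary values with $p(y)=y^2-y$.
For a distribution on patterns, let
\[
  F(u)=\E\,p(z\cdot u)^2 .
\]
The distribution has a \emph{certificate of depth $h$ and size $\Lambda\ge1$} if the patterns $z$ for which $\Lambda F(u)-p(z\cdot u)^2$ is a sum of squares form a triangular set for a layering of depth $h$.
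Both conditions of the previous subsection give certificates (Lemma~\ref{lemm:certificate}).

For an integer $r\ge2$ and an accuracy $\epsilon\in(0,1)$, set
\begin{equation}
  \label{eq:parameters}
  \frac1\tau=\Big\lceil\frac{500\,rK(2K+1)^{2r}}{\epsilon}\Big\rceil,\quad
  \beta=\frac{\tau^2}{K},\quad
  m=\binom{h+r+1}{h},\quad
  \delta=\frac{\beta^{3m}}{160Kr\Lambda}.
\end{equation}

\begin{algorithm}[tb]
  \caption{Listing Short Solutions}
  \label{alg:list}
  \begin{algorithmic}
    \STATE {\bfseries Input:} a polynomial $\hat F(v)$ of degree at most four, and $r,h,\Lambda,\epsilon$
    \STATE Draw $g$ uniformly from $\{\tau,2\tau,\dots,1\}^K$.
    \FOR{$y\in\tau\ZZ\cap[-K,K]$}
    \STATE For each $i\le K$ and $y'\in\tau\ZZ\cap[-1,1]$, apply the test of Lemma~\ref{lemm:sdp}, with degree $4r+6$ and margin $\delta/2$, to
    \[
      1-\|v\|^2\ge0,\qquad \delta-\hat F(v)\ge0,\qquad \tau^2-(g\cdot v-y)^2-(v_i-y')^2\ge0 .
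    \]
    \STATE If every $i$ has an accepted value $y'_i$, output one such vector $(y'_1,\dots,y'_K)$.
    \ENDFOR
  \end{algorithmic}
\end{algorithm}

\begin{theo}
  \label{theo:list}
  Let $A\in\R^{K\times K}$ satisfy $2I\preceq AA^\T\preceq rI$, and let $F$ come from a distribution with a certificate of depth $h$ and size $\Lambda$.
  Let $\hat F$ be rational, and suppose that the absolute values of the coefficients of $\hat F(v)-F(Av)$ sum to at most $\delta/2$.
  Algorithm~\ref{alg:list} runs in time polynomial in $(K+1)^r$, $1/\epsilon$ and the length of its input.
  With probability at least $0.99$:
  \begin{itemize}
    \item every output is within $\epsilon$ of $A^{-1}s$ for some $s\in\ZZ^K$;
    \item for every $s\in\ZZ^K$ with $F(s)=0$ and $\|A^{-1}s\|^2\le1/2$, some output is within $\epsilon$ of $A^{-1}s$.
  \end{itemize}
\end{theo}

The proof has two steps.
If $a^k\cdot u$ and $b^k\cdot u$ are binary, their difference $t_k=(Tu)_k$ satisfies $t_k^3=t_k$, and this implication has a proof of constant degree.
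We then pass through the layers backwards, and condition on a value of $t_k$ only when that value makes $u_k$ a nonzero integer.
Since $\|u\|^2\le r$, this happens at most $r$ times.
The degree of the relaxation is therefore independent of both $K$ and the depth.

Bounding the number of conditionings by the number of nonzero coordinates is the idea of the decomposition theorem of Karlin et al.\ \cite{Karlin2011}, which concerns explicit $0/1$ variables.
Conditioning by polynomial reweighting follows Barak et al.\ \cite{Barak2015}.
Here the integrality of the coordinates is not among the constraints.
It has to be derived during the conditioning, from equations that hold only approximately.

\subsection{Optimizing over an Equivalence Class}

Equivalent solutions correspond to bases of the column space of $X$ that consist of binary vectors.
Our cost is additive over the basis, so a greedy choice from the list is optimal.

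\begin{algorithm}[tb]
  \caption{Selecting an Equivalent Solution}
  \label{alg:select}
  \begin{algorithmic}
    \STATE {\bfseries Input:} noiseless data $X$ of rank $K$, and $\kappa$
    \STATE Find $B\in\R^{D\times K}$ whose columns are orthogonal, span the row space of $X$, and have squared lengths in $[2,3]$.
    \STATE Run Algorithm~\ref{alg:list} on $\hat F(v)=\frac1N\sum_n p(x^{(n)}\cdot Bv)^2$ with $r=\lceil3\kappa\rceil$, $h=K$, $\epsilon=1/(3rK)$ and $\Lambda=NM(M!)^2$, where $M=K(K+1)/2$.
    \STATE For each output $v$, keep $b=\mathrm{round}(XBv)$ if it is a nonzero binary vector in the column space of $X$.
    \STATE Scan these vectors by increasing $\|X^+b\|$, and append $b$ to $\hat Z$ if it increases the rank.
    \STATE Return $\hat Z$ and $\hat W=\hat Z^+X$.
  \end{algorithmic}
\end{algorithm}

\begin{theo}
  \label{theo:exact}
  Let $X=ZW$, where $Z$ is triangular and $W$ is $\kappa$-conditioned.
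  Algorithm~\ref{alg:select} runs in time $(K+1)^{O(\kappa)}\poly(|X|)$.
  With probability at least $0.99$, it returns a global minimizer of $\|W'^+\|_F$ over all equivalent solutions.
  If $W$ has a gap, this minimizer is $(Z,W)$ up to permutation.
\end{theo}

The theorem needs no initial estimate, and the rows of $Z$ need not be random.
Combining it with Theorems~\ref{theo:gap}(b) and \ref{theo:triangular}(b), and rescaling $X$, gives our main conclusion.

\begin{coro}
  \label{coro:main}
  Fix $\alpha>1$.
  Let $W$ follow the Gaussian prior with $D\ge\alpha K$, and let $Z$ have $N\ge(K^2+K+40)/\eta$ i.i.d.\ rows from any $\eta$-non-redundant distribution.
  Then $(Z,W)$ is recovered exactly from $X=ZW$, up to permutation, in polynomial time and with probability at least $0.98-Ce^{-D/C}$, where $C$ depends only on $\alpha$.
\end{coro}

\subsection{Noisy Observations}

Theorem~\ref{theo:list} uses the data only through an approximation of $F$, which can be estimated from the first four moments.

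\begin{theo}
  \label{theo:noisy}
  Fix $\kappa$ and $h$.
  In \eqref{eq:model}, let $W$ be $\kappa$-conditioned with gap $\Delta$, and let the rows of $Z$ be i.i.d.\ from a distribution that is $\eta$-non-redundant at depth $h$.
  Suppose that $K,\eta,\Delta,\sigma$ and $\epsilon\in(0,1)$ are given.
  There are a polynomial-time algorithm and a threshold
  $N_0=\poly(K,D,1/\eta,1/\Delta,1+\sigma,1/\epsilon)$
  such that, for $N\ge N_0$, the following hold with probability at least $0.9$ after a permutation of the features:
  \begin{itemize}
    \item $\|\hat W-W\|_F\le\epsilon$;
    \item $\hat Z=Z$, provided that $\sigma^2\le1/(32\ln(200NK))$.
  \end{itemize}
  The degrees of the polynomials depend only on $\kappa$ and $h$.
\end{theo}

The first conclusion holds at every noise level.
Under the Gaussian prior with $D\ge\alpha K$ and noise variance $\sigma_X^2$, the condition in the second becomes $D\sigma_W^2/\sigma_X^2\ge C_\alpha\ln(200NK)$.

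\section{Limits of Efficient Recovery}
\label{sec:limits}

The first two parts of the next theorem concern an easier task than recovery: given $X=ZW$, find \emph{any} equivalent solution.
ETH denotes the exponential time hypothesis.

\begin{theo}
  \label{theo:limits}
  {\rm(a)} Suppose that $Z$ is triangular and $W$ is $\kappa$-conditioned, with $\kappa$ part of the input.
  Finding an equivalent solution is NP-hard, even for layerings of depth one.
  Under ETH it cannot be done in time $f(\kappa)|X|^{o(\kappa)}$ for any computable $f$.
  The same bound holds for randomized algorithms under randomized ETH.

  {\rm(b)} Fix any $\kappa>1$.
  Finding an equivalent solution is NP-hard when $W$ is $\kappa$-conditioned, $\mathrm{rank}(Z)=K$, and $Z$ becomes triangular after deleting one column.

  {\rm(c)} For every $h$ there is a distribution on $K=2h$ features that is $(1/K)$-non-redundant at depth $h$ and has the following property.
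  Any estimator that finds every orthogonal $W\in\R^{K\times K}$ up to permutation, within Frobenius distance $1/3$ and with probability $2/3$, needs $N\ge\sigma^24^h/18$.
\end{theo}

By (a), the exponent in Theorem~\ref{theo:exact} is optimal up to a constant factor.
The prior therefore plays two roles: it distinguishes the true solution, and it makes the search for any solution tractable.
By (b), triangularity cannot be relaxed by one feature.
By (c), depth has an exponential cost under noise, although it is unrestricted in Corollary~\ref{coro:main}.
We have not determined the optimal exponents in Theorem~\ref{theo:noisy}, and the results do not cover Gaussian weights with $D\le(1+o(1))K$.

\newpage
\appendix

\section*{Supplemental Materials}

\section{Pseudo-expectations}

For polynomials, $f\preceq f'$ means that $f'-f$ is a sum of squares.
A \emph{pseudo-expectation of degree $2d$} is a linear functional $L$ on polynomials of degree at most $2d$, with $L(1)=1$ and $L(q^2)\ge0$ for $\deg q\le d$.
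It \emph{satisfies} $f\ge0$ if $L(fq^2)\ge0$ whenever $\deg f+2\deg q\le2d$.
These notions are unchanged by an invertible linear substitution $u=Av$.
We use three standard facts.

\begin{itemize}
  \item[(F1)] The map $q\mapsto L(q^2)^{1/2}$ is a seminorm, and so is its analogue for vectors of polynomials.

  \item[(F2)] If $L(q^2)>0$, the \emph{reweighting} $L'(f)=L(q^2f)/L(q^2)$ is a pseudo-expectation of degree $2d-2\deg q$.
  It satisfies every constraint that $L$ satisfies.

  \item[(F3)] If $L$ satisfies $1-\|v\|^2\ge0$ and $w$ is a monomial in $v$ of degree at most $2j$, then $|L(wq^2)|\le L(q^2)$ whenever $j+\deg q\le d$.
\end{itemize}

For (F3), write $w=w_1w_2$ with both degrees at most $j$.
Use $\pm2w\preceq w_1^2+w_2^2$, and then remove the factors $v_i^2\preceq\|v\|^2$ one at a time.

\begin{lemm}
  \label{lemm:sdp}
  Let $f_1=1-\|v\|^2$, let $f_2,f_3$ be rational polynomials of degree at most four, and let $d\ge2$.
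  Let $\omega>0$ be a rational margin.
  There is a test, running in time polynomial in $(K+1)^d$ and the input length, with two properties.
  If it accepts, some pseudo-expectation of degree $2d$ satisfies all $f_i\ge0$.
  If some point satisfies all $f_i\ge\omega$, it accepts.
\end{lemm}

\noindent\emph{Proof.}
Represent $L$ by its values on the nonconstant monomials.
The feasible set is defined by positive semidefiniteness of the forms $q\mapsto L(q^2)$ and $q\mapsto L(f_iq^2)$.
Their matrices depend affinely on these values.
The set is convex, lies in the cube with coordinates in $[-1,1]$ by (F3), and has an exact separation oracle by rational Gaussian elimination.

Suppose that some point satisfies all $f_i\ge\omega$.
It lies in the unit ball, so all $f_i\ge\omega/2$ on a small cube whose corners are rational and of polynomial length.
For the uniform distribution on that cube, the four matrices are positive definite and have rational entries of polynomial length.
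A positive definite $n\times n$ matrix has least eigenvalue at least $\det/\mathrm{tr}^{n-1}$, which here is at least $2^{-\poly}$.
The feasible set therefore contains a ball of radius $2^{-\poly}$.

Given an exact separation oracle, an enclosing ball, and a lower bound on the radius of a contained ball, the ellipsoid method finds a feasible point in time polynomial in the dimension and the lengths of these data \cite[Chapter~3]{GLS}.
Run it for that long, and accept if it finds a feasible point. $\square$

\section{Rounding in hidden triangular coordinates}

\begin{lemm}
  \label{lemm:round}
  Let $T$ satisfy \eqref{eq:T} for a layering of depth $h$, and put $t=Tu$.
  Let $r\ge1$ be an integer, $m=\binom{h+r+1}{h}$, and $0<\beta\le1/(33K^3r^2)$.
  Suppose that a pseudo-expectation of degree $4r+6$ satisfies
  \begin{equation}
    \label{eq:hidden}
    r-\|u\|^2\ge0,\qquad \beta^{3m}-(t_k^3-t_k)^2\ge0\quad(k=1,\dots,K).
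  \end{equation}
  Then at most $r$ reweightings by quadratic polynomials give a pseudo-expectation $L$ with $L(\|u-s\|^2)\le\beta$, for some $s\in\ZZ^K$ with $\|s\|^2\le r$.
\end{lemm}

\noindent\emph{Proof.}
Put $n(i,j)=3\binom{i+j}{i}-2$.
Then $1\le n(i,j)\le3m$ for $0\le i\le h$ and $0\le j\le r+1$, and
\[
  n(i,j)=n(i-1,j)+n(i,j-1)+2\qquad(i,j\ge1).
\]
A \emph{state of type $(i,j)$} consists of a set $S$ of features, a vector $s\in\ZZ^S$ and a pseudo-expectation $L$ such that:
\begin{itemize}
  \item $S$ contains all features in layers above $i$ and none in layers below $i$;
  \item $s$ has exactly $r+1-j$ nonzero entries;
  \item $L$ arises from $r+1-j$ quadratic reweightings, so it has degree $4j+2$ and satisfies \eqref{eq:hidden};
  \item $L(Q)\le\beta^{n(i,j)}$, where $Q=\sum_{k\in S}(u_k-s_k)^2$.
\end{itemize}
We start with $S=\emptyset$ and type $(h,r+1)$.

In any state, (F1) gives $\|s\|\le\sqrt r+\sqrt\beta<\sqrt{r+1}$.
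Since $s$ is integral, $\|s\|^2\le r$.
Hence $j\ge1$, and $L$ has degree at least six.
A state with $i=0$ proves the lemma.
It remains to pass from a state with $i\ge1$ to one with smaller $i+j$.

Set $\theta=\beta^{n(i-1,j)+1}$ and $e=\beta^{n(i,j)}=\theta\beta^{n(i,j-1)+1}$.
For a feature $k\notin S$ in layer $i$, equation \eqref{eq:T} gives $t_k=u_k+c_k+\xi_k$, where
\[
  c_k=\sum_{l:\,\ell(l)>i}T_{kl}s_l\in\ZZ,\qquad
  \xi_k=\sum_{l:\,\ell(l)>i}T_{kl}(u_l-s_l),\qquad \xi_k^2\preceq KQ .
\]
Let $\chi_0(y)=1-y^2$ and $\chi_{\pm1}(y)=y(y\pm1)/2$.
With $a$ ranging over $\{0,\pm1\}$ and $c$ any constant,
\begin{equation}
  \label{eq:chi}
  \sum_a\chi_a(y)=1,\qquad \sum_a(a-c)\chi_a(y)=y-c,\qquad \chi_a(y)^2(y-a)^2\preceq(y^3-y)^2 .
\end{equation}

\emph{Case 1: $L(\chi_a(t_k)^2)\le\theta$ for every $k\notin S$ in layer $i$ and every $a\ne c_k$.}
For each such $k$ we have $c_k\in\{0,\pm1\}$.
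Otherwise the first identity in \eqref{eq:chi} would give $1\le3\sum_aL(\chi_a(t_k)^2)\le9\theta<1$.
The second identity now gives
\[
  L((t_k-c_k)^2)\le3\theta\sum_a(a-c_k)^2\le15\theta .
\]
Therefore $L(u_k^2)\le30\theta+2Ke$.
Add all these features to $S$ with $s_k=0$, and keep $L$.
The new error is at most
\[
  e+K(30\theta+2Ke)\le33K^2\theta\le\beta^{n(i-1,j)} .
\]
This is a state of type $(i-1,j)$.

\emph{Case 2: $L(\chi_a(t_k)^2)>\theta$ for some $k\notin S$ in layer $i$ and some $a\ne c_k$.}
Let $L'$ be the reweighting by $\chi_a(t_k)$.
Add $k$ to $S$ with $s_k=a-c_k\ne0$; below, $Q$ still refers to the old set.
Since $t_k^2\preceq K\|u\|^2$ and $Q$ is a sum of squares, the first constraint in \eqref{eq:hidden} gives
\[
  L(t_k^2Q)\le Kr\,e,\qquad L(t_k^4Q)\le K^2r^2e .
\]
Also $\chi_0(y)^2\preceq1+y^4$ and $\chi_{\pm1}(y)^2\preceq(y^2+y^4)/2$.
Thus $L'(Q)\le2K^2r^2e/\theta$.

The last relation in \eqref{eq:chi} and the second constraint in \eqref{eq:hidden} give $L'((t_k-a)^2)\le\beta^{3m}/\theta\le e/\theta$.
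As $u_k-s_k=(t_k-a)-\xi_k$, the new error is at most
\[
  (1+2K)L'(Q)+2e/\theta\le8K^3r^2e/\theta\le\beta^{n(i,j-1)} .
\]
This is a state of type $(i,j-1)$. $\square$

\section{Existence of certificates}

Let $M=K(K+1)/2$ and $\phi(z)=(z_iz_j)_{i\le j}\in\{0,1\}^M$.
For every pattern $z$,
\begin{equation}
  \label{eq:lift}
  p(z\cdot u)=\phi(z)\cdot\psi(u),\qquad \psi_{ii}(u)=u_i^2-u_i,\quad \psi_{ij}(u)=2u_iu_j\ \ (i<j).
\end{equation}

\begin{lemm}
  \label{lemm:certificate}
  Let $\mu$ be $\eta$-non-redundant for a layering of depth $h$.

  {\rm(a)} Every set $\mathcal G$ with $\mu(\mathcal G)>1-\eta$ is triangular for that layering.

  {\rm(b)} $\mu$ has a certificate of depth $h$ and size $2M/\eta$.

  {\rm(c)} For any triangular $Z$, the uniform distribution on its rows has a certificate of depth $K$ and size $NM(M!)^2$.
\end{lemm}

\noindent\emph{Proof.}
(a) If no pair $a^k,b^k$ exists, then $z_k$ is a function of $z_{P(k)}$ on $\mathcal G\cup\{0\}$.
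This function vanishes at $0$, and any extension of it predicts $z_k$ with error at most $1-\mu(\mathcal G)<\eta$.
This contradicts non-redundancy.

(b) Let $\Sigma=\E\,\phi(z)\phi(z)^\T$.
For $z$ in the support of $\mu$, put $\lambda(z)=\phi(z)^\T\Sigma^+\phi(z)$.
The vector $\phi(z)$ lies in the range of $\Sigma$, so $\lambda(z)\Sigma-\phi(z)\phi(z)^\T$ is positive semidefinite.
By \eqref{eq:lift}, $p(z\cdot u)^2\preceq\lambda(z)F(u)$.
Since $\E\lambda(z)=\mathrm{rank}(\Sigma)\le M$, the patterns with $\lambda(z)\le2M/\eta$ have probability at least $1-\eta/2$.
Apply (a).

(c) Let $z\in\cl(Z)$.
Then $\phi(z)$ is a combination of at most $M$ linearly independent vectors $\phi(z^{(n)})$.
By Cramer's rule, the coefficients have absolute value at most $M!$.
Equation \eqref{eq:lift} and the Cauchy--Schwarz inequality give
\[
  p(z\cdot u)^2\preceq M(M!)^2\sum_np(z^{(n)}\cdot u)^2=NM(M!)^2F(u).\quad\square
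\]

\section{Proofs for theorems}

We use one counting bound twice.
For an integer $r$, every $s\in\ZZ^K$ with $\|s\|^2\le r$ is a sum of $r$ vectors from $\{0,\pm e_1,\dots,\pm e_K\}$.
There are thus at most $(2K+1)^r$ such vectors.

\subsection*{Theorem \ref{theo:frobenius}}

Index the rows and columns of $U$ by the nonzero vectors of $\mathbb F_2^j$, and let $U_{ab}\in\{0,1\}$ be their inner product.
Then $ZU$ is binary and $UU^\T=\frac{K+1}4(I+\mathbf1\mathbf1^\T)$.
Hence $\|U^{-1}\|_F^2=4K^2/(K+1)^2<4$.

As $D\to\infty$, the matrix $WW^\T/(D\sigma_W^2)$ tends to $I$ in probability.
So $\|U^{-1}W\|_F^2/(D\sigma_W^2)$ tends to a number below $4$.
The squared lengths of any four rows of $W$, divided by $D\sigma_W^2$, have a sum tending to $4$.
With probability tending to one, no minimizer contains four of these rows. $\square$

\subsection*{Theorem \ref{theo:gap}}

For a $\kappa$-conditioned matrix, $c(e_k)\le1$ and $c(u)\ge\|u\|^2/\kappa$.
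This proves (a).

For (b), take $\sigma_W=1$.
With probability at least $1-2e^{-y^2/2}$, all singular values of $W$ lie in $[\sqrt D-\sqrt K-y,\ \sqrt D+\sqrt K+y]$ \cite[Theorem~II.13]{Davidson2001}.
For $y=a\sqrt D/2$, this interval is contained in $[a\sqrt D/2,\ 2\sqrt D]$.
This gives the conditioning with $\kappa=16/a^2$.
It also gives $c(u)\ge2\max_kc(e_k)$ whenever $\|u\|^2>2\kappa$.

For fixed $u\ne0$, the ratio $\|u\|^2/c(u)$ has the $\chi^2$ distribution with $\nu=D-K+1$ degrees of freedom.
Indeed, by rotation invariance we may take $u=e_1$, and $1/c(e_1)$ is the squared distance of the first row of $W$ from the span of the others.
The ratio lies in $[0.9\nu,1.1\nu]$ except with probability at most $2e^{-\nu/800}$.
Take a union bound over the at most $(2K+1)^{\lceil2\kappa\rceil}$ nonzero integer vectors with $\|u\|^2\le2\kappa$.
For those with $\|u\|^2\ge2$ we obtain
\[
  \frac{c(u)}{\max_kc(e_k)}\ge\frac{2\cdot0.9}{1.1}>\frac32 .
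\]
The gap is invariant under scaling.
Since $\nu\ge(1-1/\alpha)D$ and $K\le D$, the total failure probability is at most $Ce^{-D/C}$. $\square$

\subsection*{Theorem \ref{theo:triangular}}

(a) After sorting the features by layer, $T$ is upper triangular with unit diagonal, so $T^{-1}$ is an integer matrix.
Taking diagonals in the definition of $\cl(Z)$ shows that its elements lie in the row space of $Z$.
Thus $\mathrm{rank}(Z)=K$.

If $Zu$ is binary, \eqref{eq:lift} gives $p(z\cdot u)=0$ for all $z\in\cl(Z)$.
Then $Tu\in\{0,\pm1\}^K$, and $u$ is integral.
The vector $-Ze_k$ is not binary.
So if $W$ has a gap, $e_1,\dots,e_K$ are strictly cheaper than every other nonzero $u$ with $Zu$ binary.
They form the unique cheapest basis.

(b) Let $\mathcal G_n$ be the closure of the first $n$ rows, with $\mathcal G_0=\{0\}$.
Call step $n$ a success if $\mu(\mathcal G_{n-1})>1-\eta$ or $z^{(n)}\notin\mathcal G_{n-1}$.
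Given the past, each step succeeds with probability at least $\eta$.

If $\mu(\mathcal G_N)\le1-\eta$, every success increased the dimension of the span of the vectors $\phi(z^{(n)})$.
There were then at most $M\le N\eta/2$ successes.
By comparison with a binomial variable and the Chernoff bound, this has probability at most $e^{-N\eta/8}\le\rho$.
Otherwise Lemma~\ref{lemm:certificate}(a) applies to $\mathcal G_N=\cl(Z)$. $\square$

\subsection*{Theorem \ref{theo:list}}

Put $u=Av$ and $\mathcal P=\{A^{-1}s:\ s\in\ZZ^K,\ \|s\|^2\le r\}$.
Let $a^k,b^k$ and $T$ come from the certificate.

\subsubsection*{An accepted test gives a nearby point of $\mathcal P$}

Suppose that the test for $(y,i,y')$ accepts, and let $L$ be a pseudo-expectation of degree $4r+6$ satisfying its constraints.
Since $\|u\|^2\preceq r\|v\|^2$, it satisfies $r-\|u\|^2\ge0$.
By (F3) and the assumption on $\hat F$, we have $L(Fq^2)\le2\delta L(q^2)$ whenever $\deg q\le2r+1$.

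Fix $k$, and write $a=a^k\cdot u$ and $b=b^k\cdot u$, so that $t_k=b-a$.
Direct expansion gives the identity
\[
  t_k^3-t_k=p(b)(1+b-3a)-p(a)(1+a-3b).
\]
Both $(1+b-3a)^2$ and $(1+a-3b)^2$ are $\preceq2+18K\|u\|^2$.
For $\deg q\le2r$ it follows that
\begin{align*}
  L\big((t_k^3-t_k)^2q^2\big)
  &\le40Kr\,L\big((p(a)^2+p(b)^2)q^2\big)\\
  &\le80Kr\Lambda\,L(Fq^2)\ \le\ 160Kr\Lambda\delta\,L(q^2)\ =\ \beta^{3m}L(q^2).
\end{align*}
Thus $L$ satisfies \eqref{eq:hidden}.
The choice \eqref{eq:parameters} ensures $\beta\le1/(33K^3r^2)$.

Since $\|A^{-1}\|\le1$, Lemma~\ref{lemm:round} gives a reweighting $L'$ of degree at least six and a point $v^*\in\mathcal P$ with $L'(\|v-v^*\|^2)\le\beta$.
By (F2), $L'$ still satisfies the third constraint of the test.
Using (F1), $\|g\|^2\le K$ and $K\beta=\tau^2$, we obtain
\begin{equation}
  \label{eq:near}
  |g\cdot v^*-y|\le2\tau,\qquad |v^*_i-y'|\le2\tau .
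\end{equation}

\subsubsection*{The direction $g$ separates $\mathcal P$}

The difference $w$ of two distinct points of $\mathcal P$ has a coordinate with $|w_j|\ge(rK)^{-1/2}$.
Given the other coordinates of $g$, the event $|g\cdot w|\le4\tau$ confines $g_j$ to an interval of length at most $8\tau\sqrt{rK}$.
It has probability at most $9rK\tau$.
There are at most $(2K+1)^{2r}/2$ pairs.
So with probability at least $0.99$, the numbers $g\cdot v^*$ for $v^*\in\mathcal P$ are more than $4\tau$ apart.

Assume this event.
By \eqref{eq:near}, all accepted tests with the same $y$ refer to the same point of $\mathcal P$.
Any vector output for that $y$ is within $2\tau\sqrt K\le\epsilon$ of this point.
This proves the first assertion.

\subsubsection*{Every short solution is listed}

Let $s$ be as in the second assertion and put $v^*=A^{-1}s$.
Then $\|s\|^2\le r/2$, so $v^*\in\mathcal P$.
Choose grid points $y$ and $y'$ nearest to $g\cdot v^*$ and $v^*_i$.
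At $v^*$, the three constraint polynomials are at least $1/2$, $\delta/2$ and $\tau^2/2$.
All three numbers are at least $\delta/2$, so the test accepts.
This holds for each $i$, and the output for this $y$ is within $\epsilon$ of $v^*$.

Finally, there are $O(K^2/\tau^2)$ tests.
Since $m\le(h+1)^{r+1}\le(K+1)^{r+1}$, the length of $\delta$ is polynomial in $(K+1)^r$ and the input length.
Lemma~\ref{lemm:sdp} gives the running time. $\square$

\subsection*{Theorem \ref{theo:exact}}

By Theorem~\ref{theo:triangular}(a), $X$ has rank $K$ and the same row space as $W$.
The matrix $B$ is obtained by Gram--Schmidt orthogonalization and rational rescaling.
For $A=WB$ we have
\[
  2WW^\T\preceq AA^\T\preceq3WW^\T .
\]
Hence $2I\preceq AA^\T\preceq rI$ and $\|A^{-1}u\|^2\le c(u)/2$.
Also $XB=ZA$, so $\hat F(v)=F(Av)$ for the uniform distribution on the rows of $Z$.
For real data, round the coefficients of $\hat F$ with total error at most $\delta/2$.
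Lemma~\ref{lemm:certificate}(c) provides the certificate, and $\log\Lambda$ is polynomial in $K$ and $\log N$.
Theorem~\ref{theo:list} therefore applies and gives the stated running time.

Let $\mathcal B$ be the set of nonzero binary vectors in the column space of $X$.
Suppose that $b=Zu\in\mathcal B$ has cost $\|X^+b\|^2=c(u)\le1$.
Then $u$ is integral, $F(u)=0$ and $\|A^{-1}u\|^2\le1/2$.
Some output $v$ is within $\epsilon$ of $A^{-1}u$.
Each entry of $XBv-b$ has absolute value at most $\sqrt{rK}\,\epsilon<1/2$, so rounding yields $b$.

The kept vectors thus form a subset of $\mathcal B$ that contains every element of cost at most one.
Those elements include the columns of $Z$, so they already span the column space.
The scan consequently agrees with a greedy scan of all of $\mathcal B$, which finds a basis of minimum total cost in this linear matroid.

An equivalent solution is a basis $Z'$ from $\mathcal B$ together with $W'=Z'^+X$, and $W'^+=X^+Z'$.
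The total cost of the basis is therefore $\|W'^+\|_F^2$.
The last assertion is Theorem~\ref{theo:triangular}(a). $\square$

\subsection*{Theorem \ref{theo:noisy}}

In this proof, ``polynomial'' refers to the arguments of $N_0$, with $\kappa$ and $h$ fixed.
Let $F$ be defined by the feature distribution.
Lemma~\ref{lemm:certificate}(b) gives a certificate of size $\Lambda=\lceil2M/\eta\rceil$.
Put $r=\lceil3\kappa\rceil$.

\subsubsection*{Reducing the dimension}

Let $H=\E zz^\T$.
For $z\in\{a^k,b^k\}$, scale $u$ to zero in the inequality $p(z\cdot u)^2\le\Lambda F(u)$.
This gives $(z\cdot u)^2\le\Lambda u^\T Hu$, and hence $\|Tu\|^2\le4K\Lambda\,u^\T Hu$.
Since $(T-I)^h=0$ and $\|T-I\|\le K$, we have $\|T^{-1}\|\le(K+1)^h$.
So the $K$ nonzero eigenvalues of $J=W^\T HW=\E xx^\T-\sigma^2I$ are at least
\[
  \lambda=\big(4\Lambda(K+1)^{2h+1}\big)^{-1}.
\]

Let $\zeta=\min\{1/3,\ \sqrt\Delta/2,\ \epsilon/(2\sqrt{\kappa K})\}$.
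By Chebyshev's inequality, for polynomial $N_0$ the first half of the data gives a symmetric estimate with $\|\hat J-J\|\le\zeta\lambda/2$, with probability at least $0.99$.
Let $\hat\Pi$ project onto its top $K$ eigenvectors, and let $\Pi$ project onto the row space of $W$.
The other eigenvalues of $\hat J$ have absolute value at most $\zeta\lambda/2$.
Thus $\|(I-\hat\Pi)J\|\le\zeta\lambda$, and $\Pi=JJ^+$ gives $\|(I-\hat\Pi)\Pi\|\le\zeta$.

Let the columns of $B$ be those $K$ orthonormal eigenvectors multiplied by $3/2$, and put $A=WB$.
Then
\[
  \tfrac94(1-\zeta^2)WW^\T\preceq AA^\T\preceq\tfrac94WW^\T,
\]
so $2I\preceq AA^\T\preceq rI$.
Since $(1+\Delta)(1-\zeta^2)\ge1+\Delta/2$ and $\|A^{-1}e_k\|^2\ge1/r$, every integer $s$ with $\|s\|^2\ge2$ satisfies
\begin{equation}
  \label{eq:noisygap}
  \|A^{-1}s\|^2\ge\max_k\|A^{-1}e_k\|^2+\frac{\Delta}{2r}.
\end{equation}

\subsubsection*{Estimating $F$}

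For a row $x$ in the second half of the data, put $y=x\cdot Bv$ and $w=\frac94\sigma^2\|v\|^2$.
Given $B$ and $z$, the variable $y$ is normal with mean $z\cdot Av$ and variance $w$.
Therefore the polynomial
\[
  (y^4-6wy^2+3w^2)-2(y^3-3wy)+(y^2-w)
\]
in $v$ has expectation $F(Av)$.
This is the usual Gaussian correction of moments, used at lower orders in \cite{Hsu2013,Jaffe2018}.
The polynomial has at most $(K+1)^4$ coefficients, each with polynomially bounded variance.

Let $\epsilon_1$ be a sufficiently small inverse polynomial, and take $\delta$ from \eqref{eq:parameters} with accuracy $\epsilon_1$.
As $r$ and $m$ are constants, $\delta$ is an inverse polynomial.
Average over the second half of the data and round the coefficients.
By Chebyshev's inequality, for polynomial $N_0$ the result $\hat F$ meets the requirement of Theorem~\ref{theo:list} with probability at least $0.99$.
Run Algorithm~\ref{alg:list} with accuracy $\epsilon_1$.

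\subsubsection*{Selecting the features}

With probability at least $0.99$, the list contains an approximation of each $A^{-1}e_k$, and only approximations of points of $A^{-1}\ZZ^K$.
Distinct points of this lattice are at least $r^{-1/2}$ apart.

Discard the outputs with $\|v\|<1/(2\sqrt r)$ or $\hat F(v)>\eta$.
We have $F(e_k)=0$ and $F(-e_k)=4\Pr[z_k=1]\ge4\eta$, by non-redundancy with $\varphi\equiv0$.
On the unit ball, $F(Av)$ has a polynomial Lipschitz constant and differs from $\hat F(v)$ by at most $\delta/2\le\eta/2$.
For small enough $\epsilon_1$, the approximations of $0$ and $-A^{-1}e_k$ are therefore discarded, and those of $A^{-1}e_k$ remain.

Scan the remaining vectors by increasing norm, skipping any within $2\epsilon_1$ of one already chosen.
By \eqref{eq:noisygap}, for small enough $\epsilon_1$ the first $K$ chosen vectors approximate $A^{-1}e_1,\dots,A^{-1}e_K$ in some order.
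Make them the columns of $\hat V$ and return $\hat W=\frac49\hat V^{-1}B^\T$.

After permutation, $\|\hat V-A^{-1}\|_F\le\sqrt K\epsilon_1$, so $\|\hat V^{-1}-A\|_F\le2r\sqrt K\epsilon_1$ once $\sqrt{rK}\epsilon_1\le1/2$.
Also $\frac49AB^\T=W\hat\Pi$ and $\|W-W\hat\Pi\|_F\le\sqrt{\kappa K}\zeta\le\epsilon/2$.
An inverse polynomial $\epsilon_1$ thus gives $\|\hat W-W\|_F\le\epsilon$.

\subsubsection*{Recovering $Z$}

Assume the stated bound on $\sigma$.
The entries of $XW^+-Z=\sigma GW^+$ are centered normal variables of variance at most $\sigma^2$.
All have absolute value below $1/4$, except with probability at most $2NKe^{-1/(32\sigma^2)}\le0.01$.

With probability at least $0.99$, all rows of $G$ have length at most $\sqrt D+\sqrt{2\ln(100N)}$.
Then all rows of $X$ have length at most $\sqrt{\kappa K}+\sqrt D+1$.
For $\epsilon\le1/2$, both $W$ and $\hat W$ have least singular value at least $1/2$, so $\|\hat W^+-W^+\|=O(\epsilon)$.
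Run the procedure with $\epsilon$ reduced, if necessary, to a small constant divided by $\sqrt{\kappa K}+\sqrt D+1$.
Then $\hat Z=\mathrm{round}(X\hat W^+)$ equals $Z$.
The five failure probabilities sum to at most $0.05$. $\square$

\subsection*{Theorem \ref{theo:limits}}

We reduce from {\sc Multicolored Independent Set}.
The input is a graph on $n$ vertices partitioned into classes $V_1,\dots,V_q$, and the task is to find an independent set with one vertex in each class.
This problem is NP-hard, and under ETH it has no algorithm with running time $f(q)n^{o(q)}$ \cite[Section~14.4]{Cygan2015}.
All the reductions are deterministic, so they also apply to randomized algorithms under randomized ETH.

Form a matrix $[Y\ d]$, with $n$ binary columns $Y$ and one further column $d$, from the rows
\[
  (0,1),\qquad (e_i,0),\qquad (e_i+e_j,0),\qquad (\mathbf1_{V_l},0),\qquad (\mathbf1_{V_l},-1),
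\]
taken over all vertices $i$, edges $ij$ and classes $V_l$.
It has rank $n+1$.

If $Ya+a_0d$ is binary and $a_0\ne0$, the first row forces $a_0=1$.
The other rows then say exactly that $a$ is the indicator vector of a multicolored independent set.
Every basis of the column space contains a vector with $a_0\ne0$.
Hence any binary basis yields a solution of the graph problem.

For (a) and (b), it remains to construct inputs that satisfy the stated conditions whenever the graph has a solution $a$.
A factorization algorithm can then be run for its allowed time, and its output checked.

\subsubsection*{Part (a)}

Let $\lambda=\lceil\sqrt q\,\rceil$ and $X=[2\lambda Y\ \ 2d]$.
Then $X=ZW$ with
\[
  Z=[Y\ \ Ya+d],\qquad
  W=\begin{pmatrix}2\lambda I&-2a\\0&2\end{pmatrix},\qquad
  W^{-1}=\frac1{2\lambda}\begin{pmatrix}I&a\\0&\lambda\end{pmatrix}.
\]
Since $\|a\|\le\lambda$, we have $\|W\|\le4\lambda$ and $\|W^{-1}\|\le1$.
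So $W$ is $\kappa$-conditioned with $\kappa=16\lambda^2\le64q$.

The patterns $(0,0)$ and $(0,1)$ differ only in the last feature.
The patterns $(0,a_i)$ and $(e_i,a_i)$ differ only in feature $i$.
All of them are zero or rows of $Z$, so $Z$ is triangular at depth one.
As $|X|$ is polynomial in $n$, both claims follow.

\subsubsection*{Part (b)}

Let $R\ge2$ be an integer.
For each vertex $i$, introduce features $(i,0),(i,1),\dots,(i,R)$.
With $e_{0,0}=0$, define the patterns
\[
  \rho_i=e_{i-1,0}+\sum_{j=1}^Re_{i,j},\qquad \lambda_{ij}=e_{i,0}+e_{i,j}\quad(1\le j\le R).
\]
The $\rho_i$ have disjoint supports.
Replace each row $(y,d_0)$ of $[Y\ d]$ by $(\sum_iy_i\rho_i,\,d_0)$, and append all rows $(\lambda_{ij},0)$.
Call the result $X=[Y'\ d']$.
The block $Y'$ is binary.

For any vector $a$, the equations $\rho_i\cdot b=a_i$ and $\lambda_{ij}\cdot b=0$ have the unique solution
\[
  b_{i,0}=\frac{b_{i-1,0}-a_i}{R},\qquad b_{i,j}=-b_{i,0}\quad(j\ge1),\qquad\text{where } b_{0,0}=0 .
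\]
In particular $X$ has full column rank.
A binary vector $Y'b'+a_0d'$ with $a_0\ne0$ gives the graph solution $(\rho_i\cdot b')_i$, so a factorization again solves the graph problem.

If $a$ is a graph solution, induction gives $|b_{i,0}|\le1/(R-1)$.
Hence $\|b\|^2\le n(R+1)/(R-1)^2$.
We have $X=ZW$ with
\[
  Z=[Y'\ \ Y'b+d'],\qquad W=\begin{pmatrix}I&-b\\0&1\end{pmatrix},
\]
and $Z$ is binary.
Fix a rational $\zeta\in(0,1)$ with $(1+\zeta)^2\le\kappa(1-\zeta)^2$, and choose $R=O(n/\zeta^2)$ so that $\|b\|\le\zeta$.
The singular values of $W$ lie in $[1-\zeta,1+\zeta]$.
After dividing $X$ by $1-\zeta$, the weights are $\kappa$-conditioned.

Delete the feature $(n,0)$, and order the others as
\[
  (1,1),\dots,(1,R),(1,0),\ (2,1),\dots,(2,R),(2,0),\ \dots,\ (n,1),\dots,(n,R),
\]
followed by the last column.
For $j\ge1$, feature $(i,j)$ is the first one present in the row from $\lambda_{ij}$.
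For $i<n$, feature $(i,0)$ is the first one present in the row from $\rho_{i+1}$.
The last feature is the only one present in the row $(0,1)$.
Pairing these rows with the zero pattern proves triangularity.

\subsubsection*{Part (c)}

Put two features $(i,1),(i,2)$ in each layer $i=1,\dots,h$.
Let $\mu$ be uniform on the $K$ patterns $e_{i,j}+e_{i+1,1}+e_{i+1,2}$, where $e_{h+1,j}=0$.
The pattern indexed by $k=(i,j)$ has $z_k=1$ and $z_{P(k)}=0$.
So $\mu$ is $(1/K)$-non-redundant at depth $h$.

Let $u_{i,j}=(-2)^{h-i}$.
Then $z\cdot u\in\{0,1\}$ on the support of $\mu$, and $\|u\|^2=2(4^h-1)/3\ge2\cdot4^{h-1}$.
Compare the orthogonal matrices $W_0=I$ and $W_1=I-2uu^\T/\|u\|^2$.
The entry of $W_1$ between the two features of the first layer is at most $-3/4$.
No estimate is therefore within $1/3$ of row permutations of both matrices.
A successful estimator forces the two laws of $X$ to have total variation distance at least $1/3$.

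On the support of $\mu$ we have $\|W_1^\T z-z\|^2\le4/\|u\|^2\le2\cdot4^{1-h}$.
By convexity, the Kullback--Leibler divergence between the two laws is at most $N4^{1-h}/\sigma^2$.
Pinsker's inequality gives $1/9\le N4^{1-h}/(2\sigma^2)$, that is, $N\ge\sigma^24^h/18$. $\square$

\end{document}
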